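\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,pifont,times}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}

\title{\textbf{Simplifying Variance Suppression \\ Through One Virtual Gradient Step}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
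Variance suppression (VaSSO) stabilizes sharpness-aware minimization (SAM) by perturbing the model along a moving average of stochastic gradients. Its main guarantee, due to Li and Giannakis, is that averaging with weight $\theta$ lowers the mean square error from $\sigma^2$ to $\theta\sigma^2$, up to a remainder of order $T^{-1/2}$. The existing proof passes through three lemmas and a convergence theorem for SAM. This work shows that \textit{convergence is not needed}. One deterministic inequality, summed along the trajectory and then over one \textit{virtual} gradient step, supplies everything that the moving average requires. The resulting proof is short, has explicit constants, and also covers larger step sizes and a constant perturbation radius. It keeps track of an initialization term that the original statement omits but cannot do without.
\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) looks for flat minima by evaluating each gradient at an adversarially perturbed model \citep{foret2021}. The perturbation is computed from a single minibatch, and inherits its noise. \citet{li2023} proposed to compute it from an exponential moving average (EMA) of stochastic gradients instead, and named the method VaSSO. Their main theorem bounds the mean square error (MSE) of this average at an individual iteration. The stability of VaSSO's adversary is an immediate consequence.

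An EMA is accurate when its target moves slowly. The difficulty is to show that the full gradient does move slowly, because gradients are not assumed bounded and a step could be long. \citet{li2023} resolve this by first establishing the convergence rate of SAM, which calls for an analysis of the bias caused by the perturbation.

Much less suffices. The gradient need not tend to zero; its second moment may even grow to order $\sqrt{T}$. Such a crude bound has a direct reason. A short inexact step can raise the loss only a little, whereas an exact step from a point with a large gradient would lower it a lot. As the loss is bounded below, the gradient cannot be large.

The results are as follows.
\begin{enumerate}
\item[\ding{118}] The variance suppression and stability theorems of \citet[Theorems 2 and 3]{li2023} receive a short, self-contained proof that uses no convergence theorem and no bias estimate.
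\item[\ding{118}] The same proof allows any step size $\eta\le 1/L$ and any radius $\rho$. In particular, the original rate persists when $\rho$ is held constant.
\item[\ding{118}] As a side result, a few more lines recover their convergence theorem too, and improve the remainder from $T^{-1/2}$ to $T^{-1}$. \citet{li2025} obtained the latter rate under an additional bounded gradient assumption.
\end{enumerate}

\textbf{Notation}. Vectors are set in bold, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. $\E_t$ is the expectation given the history before minibatch $t$ is drawn.

\section{The known, the claim, and the caveat of VaSSO}

This section recalls the method, states the bound to be proved, and explains how that bound depends on the initialization.

\subsection{The known}

Let $f$ be a differentiable, possibly nonconvex loss. At iteration $t=0,\dots,T-1$, a minibatch is drawn independently of the history, and its stochastic gradient is denoted by $\bg_t(\cdot)$. Starting from a fixed $\bx_0$, methods of the SAM family iterate
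\begin{align}\label{eq.update}
\bx_{t+1}=\bx_t-\eta\,\bg_t(\bx_t+\beps_t),\qquad \|\beps_t\|\le\rho .
\end{align}
The adversary $\beps_t$ may depend on the history and on the current minibatch. SAM aligns it with $\bg_t(\bx_t)$. Given $\theta\in(0,1)$ and a square-integrable $\bd_{-1}$ chosen before the run, VaSSO uses
\begin{align}\label{eq.vasso}
\boxed{\ \textbf{VaSSO:}\quad \bd_t=(1-\theta)\bd_{t-1}+\theta\,\bg_t(\bx_t),\qquad \beps_t=\rho\,\frac{\bd_t}{\|\bd_t\|}\ }
\end{align}
where any admissible $\beps_t$ may be taken if $\bd_t=\mathbf{0}$. The assumptions are those of \citet{li2023}.

\begin{assumption}[lower bounded loss]\label{as.1}
There is a finite $f^*$ with $f\ge f^*$ everywhere.
\end{assumption}
\begin{assumption}[smoothness]\label{as.2}
Every realization of $\bg_t(\cdot)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[bounded variance]\label{as.3}
For some $\sigma>0$ and every $\bx$, $\E_t[\bg_t(\bx)]=\nabla f(\bx)$ and $\E_t\|\bg_t(\bx)-\nabla f(\bx)\|^2\le\sigma^2$.
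\end{assumption}

Being an average of $L$-Lipschitz maps, $\nabla f$ is $L$-Lipschitz. Integrating along a segment gives the usual bound
\begin{align}\label{eq.smooth}
f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2 .
\end{align}

\subsection{The claim}

Write $M_t:=\E\|\bd_t-\nabla f(\bx_t)\|^2$ for the MSE, and let $\Delta:=f(\bx_0)-f^*$. For $\eta=\eta_0/\sqrt T\le 2/(3L)$ and $\rho=\rho_0/\sqrt T$, Theorem 2 of \citet{li2023} asserts that
\begin{align}\label{eq.target}
M_t\le\theta\sigma^2+\cO\bigg(\frac{(1-\theta)^2\sigma^2}{\theta^2\sqrt T}\bigg).
\end{align}
As in that work, $\cO$ hides constants determined by $L$, $\eta_0$, $\Delta/\sigma^2$ and $\rho_0/\sigma$. They do not depend on $T$, $t$ or $\theta$.

The original proof has five parts. One lemma bounds the correlation between $\nabla f(\bx_t)$ and the error of the perturbed gradient. A second bounds the second moment of the perturbed gradient. Together they yield a convergence theorem for $\sum_t\E\|\nabla f(\bx_t)\|^2$. Each summand is then bounded by the whole sum inside a recursion for $M_t$, and a third lemma solves the recursion.

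\subsection{The caveat: initialization}\label{sec.caveat}

The original statement leaves $\bd_{-1}$ unspecified, and the last line of its proof drops the initial term of the recursion. Some account of this term is necessary. Take $f(x)=x^2/2$ and $g_t(x)=x+\xi_t$ with uniform random signs $\xi_t$, so that $\sigma=1$. For $\theta=1/2$, $x_0=2$ and $d_{-1}=0$,
\[
M_0=\E\big[(\xi_0/2-1)^2\big]=5/4\quad\text{for every }T,
\]
while the right side of \eqref{eq.target} tends to $1/2$. The most that can be true for all $t$ is therefore that \eqref{eq.target} holds throughout whenever it holds at $t=0$. This is proved below, together with \eqref{eq.target} for any initialization after a logarithmic burn-in.

\section{Variance suppression without convergence}

The main results come first, followed by two by-products. Complete proofs are in Appendix \ref{apdx.proofs}.

\subsection{Proof design and stability analysis}

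Regard \eqref{eq.update} as gradient descent with error $\bw_t:=\bg_t(\bx_t+\beps_t)-\nabla f(\bx_t)$. Stop at $\bx_t$, and append one exact gradient step with step size $1/L$. This step is virtual, in that the algorithm never takes it. The loss at its endpoint is still at least $f^*$, which forces
\begin{align}\label{eq.key}
\boxed{\ \|\nabla f(\bx_t)\|^2\le 2L\Delta+L\eta\sum_{k<t}\|\bw_k\|^2\ }
\end{align}
on every sample path. Only the size of the errors enters, so it is irrelevant that they are biased. Their root mean square is at most $\nu:=\sigma+L\rho$. Hence the expected squared length of a step is of order $\eta^2+\eta^3T$, which is of the desired order $T^{-1/2}$.

\begin{theorem}[Variance suppression]\label{thm.mse}
Let Assumptions \ref{as.1} -- \ref{as.3} hold, and run \eqref{eq.update} -- \eqref{eq.vasso} with $0<\eta\le1/L$, $\rho\ge0$ and $\theta\in(0,1)$. Set
\[
D:=2L^2\eta^2\big[2L\Delta+(1+L\eta T)\nu^2\big],\qquad V:=\theta\sigma^2+\frac{(1-\theta)^2}{\theta^2}D .
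\]
Then for every $0\le t<T$,
\begin{align}\label{eq.main}
M_t\le V+(1-\theta)^t(M_0-V).
\end{align}
\end{theorem}

To recover \eqref{eq.target}, let $\eta=\eta_0/\sqrt T$ and take any $\rho\le\rho_0$, which includes $\rho=\rho_0/\sqrt T$. Then
\[
D=\frac{2L^3\eta_0^3\nu^2}{\sqrt T}+\frac{2L^2\eta_0^2(2L\Delta+\nu^2)}{T}=\cO\bigg(\frac{\sigma^2}{\sqrt T}\bigg),
\]
so $V$ has exactly the form of the right side of \eqref{eq.target}. Two conclusions follow.

\textbf{Accurate start.} By \eqref{eq.main}, $M_t\le\max\{M_0,V\}$. Thus \eqref{eq.target} holds for all $t$ if and only if it holds for $t=0$. Assumption \ref{as.3} gives
\begin{align}\label{eq.init}
M_0\le(1-\theta)^2\,\E\|\bd_{-1}-\nabla f(\bx_0)\|^2+\theta^2\sigma^2 .
\end{align}
Hence $M_0\le\theta\sigma^2$ if $\bd_{-1}$ is either $\nabla f(\bx_0)$ or the mean of $\lceil1/\theta\rceil$ independent stochastic gradients at $\bx_0$.

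\textbf{Arbitrary start.} For $t\ge2+(\ln T)/(2\theta)$, the last term of \eqref{eq.main} is at most $(1-\theta)^2M_0/\sqrt T$. From then on \eqref{eq.target} holds for any $\bd_{-1}$. By \eqref{eq.init}, its constant now depends also on $\E\|\bd_{-1}-\nabla f(\bx_0)\|^2/\sigma^2$.

The MSE in turn governs how well the adversary measures sharpness. For a slope $\bv$, let $\cL_t(\bv):=\max_{\|\beps\|\le\rho}\{f(\bx_t)+\langle\bv,\beps\rangle\}$.

\begin{definition}[$\delta$-stability; \citealp{li2023}]
A random slope $\bv$ is $\delta$-stable at iteration $t$ if $\E|\cL_t(\bv)-\cL_t(\nabla f(\bx_t))|\le\delta$.
\end{definition}

\begin{theorem}[Stability of adversaries]\label{thm.stable}
Under the hypotheses of Theorem \ref{thm.mse}, SAM's slope $\bg_t(\bx_t)$ is $\rho\sigma$-stable, and VaSSO's slope $\bd_t$ is $\rho\sqrt{M_t}$-stable. In both cases above where \eqref{eq.target} holds, $\bd_t$ is therefore $\big[\sqrt\theta\rho\sigma+\cO\big(\frac{\rho\sigma}{\theta T^{1/4}}\big)\big]$-stable.
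\end{theorem}

\subsection{Additional perspectives of the virtual step}

\textbf{Constant radius.} The derivation of \eqref{eq.target} did not require $\rho\to0$. It thus covers the fixed radii used in practice, for which SAM can fail to converge \citep{si2023}.

\textbf{Convergence and a smaller remainder.} When $\rho$ does shrink, it pays to separate the mean of $\bw_t$ from its fluctuation. The next result does so. It plays no role in Theorems \ref{thm.mse} and \ref{thm.stable}.

\begin{theorem}[Shrinking radius]\label{thm.conv}
Let Assumptions \ref{as.1} -- \ref{as.3} hold, with $\eta=\eta_0/\sqrt T\le1/L$ and $\rho\le\rho_0T^{-1/4}$. Set $C:=2\Delta+L^2\eta_0\rho_0^2+L\eta_0^2\nu^2$. Then \eqref{eq.update}, with any admissible adversaries, satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(\bx_t)\|^2\le\frac{C}{\eta_0\sqrt T}
\quad\text{and}\quad
\frac1T\sum_{t<T}\E\|\nabla f(\bx_t+\beps_t)\|^2\le\frac{2C/\eta_0+2L^2\rho_0^2}{\sqrt T}.
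\]
Moreover, Theorem \ref{thm.mse} remains true with $D$ replaced by $2L^2\eta_0^2(LC+\nu^2)/T$.
\end{theorem}

The first assertion contains Theorem 1 and Corollary 1 of \citet{li2023}. The second replaces $\sqrt T$ by $T$ in the remainder of $V$, under their assumptions and parameter choices.

\section{Other related works}

The tools used here are standard. What this work adds is the observation that the pathwise bound \eqref{eq.key} can replace the whole convergence analysis behind \eqref{eq.target}.

\textbf{Moving averages in SAM.} The closest works are \citet{li2023} and its extended version \citep{li2025}, which restates \eqref{eq.target} for the same parameters and notes a $T^{-1}$ remainder if $\E\|\nabla f(\bx_t)\|^2$ is assumed bounded. Other analyses address different statements. The EMA bound of \citet{fsam2024} assumes bounded gradients. \citet{xiao2026} bound a time-averaged MSE for a federated variant. \citet{zhai2026} obtain per-iteration stability for orthogonalized updates, whose length is bounded by construction. We know of no earlier proof of \eqref{eq.target} under Assumptions \ref{as.1} -- \ref{as.3} that avoids a convergence theorem.

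\textbf{Origin of the ingredients.} The one-step inequality \eqref{eq.step} below is a weakened form of \citep[Lemma 2]{page2021}, and SAM is treated as an inexact gradient method by \citet{khanh2024}. The virtual step is the textbook derivation of $\|\nabla f\|^2\le2L(f-f^*)$. \citet{lei2019} use such inequalities to dispense with bounded gradients for SGD, and \citet{patel2021} use them to bound its gradient moments uniformly in time. The MSE recursion is the one in \citet{li2023}, written here as a convex combination; recursions of this type appear earlier in \citet{mokhtari2018}. The passage from MSE to stability is also that of \citet{li2023}. The descent estimate behind Theorem \ref{thm.conv} is the one for biased SGD in \citep[Lemma 2]{ajalloeian2020}. All of these are proved below where they are used.

\section{Concluding remarks}

Variance suppression in VaSSO rests on short steps, and short steps follow from smoothness and a lower bound on the loss. Convergence, the bias of the perturbed gradient and the direction of the adversary can all be left out of the argument. Doing so shortens the proof and extends the guarantee to a constant radius.

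\appendix
\section{Missing proofs}\label{apdx.proofs}

Iteration \eqref{eq.update} reads $\bx_{t+1}=\bx_t-\eta(\nabla f(\bx_t)+\bw_t)$. Assumption \ref{as.2} gives $\|\bw_t\|\le\|\bg_t(\bx_t)-\nabla f(\bx_t)\|+L\rho$, so $\E_t\|\bw_t\|^2\le\nu^2$ by Assumption \ref{as.3} and Minkowski's inequality.

\subsection{A useful lemma}

\begin{lemma}\label{lem.drift}
If $\eta\le1/L$, then $\E\|\nabla f(\bx_{t+1})-\nabla f(\bx_t)\|^2\le D$ for $0\le t<T$.
\end{lemma}
\begin{proof}
For any $\bx,\bw$ and $0<s\le1/L$, inequality \eqref{eq.smooth} and $Ls^2\le s$ give
\begin{align}
f\big(\bx-s(\nabla f(\bx)+\bw)\big)
&\le f(\bx)-s\langle\nabla f(\bx),\nabla f(\bx)+\bw\rangle+\frac s2\|\nabla f(\bx)+\bw\|^2\nonumber\\
&=f(\bx)+\frac s2\|\bw\|^2-\frac s2\|\nabla f(\bx)\|^2.\label{eq.step}
\end{align}
Apply this to the first $t$ steps, discarding their negative terms, and then to the virtual step $(s,\bw)=(1/L,\mathbf 0)$:
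\[
f^*\le f\Big(\bx_t-\frac1L\nabla f(\bx_t)\Big)\le f(\bx_0)+\frac\eta2\sum_{k<t}\|\bw_k\|^2-\frac1{2L}\|\nabla f(\bx_t)\|^2 .
\]
This is \eqref{eq.key}. Taking expectations yields $\E\|\nabla f(\bx_t)\|^2\le2L\Delta+L\eta T\nu^2$. Since $\nabla f$ is $L$-Lipschitz,
\begin{align}\label{eq.drift}
\E\|\nabla f(\bx_{t+1})-\nabla f(\bx_t)\|^2\le L^2\eta^2\,\E\|\nabla f(\bx_t)+\bw_t\|^2\le2L^2\eta^2\big(\E\|\nabla f(\bx_t)\|^2+\nu^2\big),
\end{align}
which is at most $D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.mse}}

\begin{proof}
Let $\be_t:=\bd_t-\nabla f(\bx_t)$ and, for $t\ge1$, $\bh_t:=\frac{1-\theta}{\theta}\big(\nabla f(\bx_{t-1})-\nabla f(\bx_t)\big)$. By \eqref{eq.vasso},
\[
\be_t=\big[(1-\theta)\be_{t-1}+\theta\bh_t\big]+\theta\big[\bg_t(\bx_t)-\nabla f(\bx_t)\big].
\]
The first bracket is determined before minibatch $t$ is drawn, and the second has zero mean under $\E_t$. Their cross term therefore vanishes in expectation. Convexity of $\|\cdot\|^2$ and Lemma \ref{lem.drift} give
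\[
M_t\le(1-\theta)M_{t-1}+\theta\,\E\|\bh_t\|^2+\theta^2\sigma^2\le(1-\theta)M_{t-1}+\theta V .
\]
Thus $M_t-V\le(1-\theta)(M_{t-1}-V)$, and \eqref{eq.main} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm.stable}}

\begin{proof}
Since $\cL_t(\bv)=f(\bx_t)+\rho\|\bv\|$, the triangle and Jensen inequalities give
\[
\E\big|\cL_t(\bv)-\cL_t(\nabla f(\bx_t))\big|\le\rho\,\big(\E\|\bv-\nabla f(\bx_t)\|^2\big)^{1/2}.
\]
Take $\bv=\bg_t(\bx_t)$ and $\bv=\bd_t$. The last claim follows from \eqref{eq.target} and $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.conv}}

\begin{proof}
The vector $\bb_k:=\E_k[\bw_k]=\E_k[\bg_k(\bx_k+\beps_k)-\bg_k(\bx_k)]$ has norm at most $L\rho$, and $\E_k\|\bw_k-\bb_k\|^2\le\nu^2$. Use \eqref{eq.smooth} around $\by_k:=\E_k[\bx_{k+1}]=\bx_k-\eta(\nabla f(\bx_k)+\bb_k)$, where the linear term has zero mean, and then bound $f(\by_k)$ by \eqref{eq.step}:
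\[
\E_k f(\bx_{k+1})\le f(\by_k)+\frac{L\eta^2\nu^2}{2}\le f(\bx_k)-\frac\eta2\|\nabla f(\bx_k)\|^2+\frac{\eta L^2\rho^2+L\eta^2\nu^2}{2}.
\]
Take expectations, sum over $k<t$, and append the virtual step as in Lemma \ref{lem.drift}. For every $t\le T$,
\begin{align}\label{eq.both}
\frac1L\,\E\|\nabla f(\bx_t)\|^2+\eta\sum_{k<t}\E\|\nabla f(\bx_k)\|^2\le2\Delta+T\big(\eta L^2\rho^2+L\eta^2\nu^2\big)\le C .
\end{align}
The case $t=T$ proves the first rate. The second follows from $\|\nabla f(\bx_t+\beps_t)\|^2\le2\|\nabla f(\bx_t)\|^2+2L^2\rho^2$. Finally, \eqref{eq.both} gives $\E\|\nabla f(\bx_t)\|^2\le LC$. Inserting this into \eqref{eq.drift} proves Lemma \ref{lem.drift} with the new value of $D$, and the proof of Theorem \ref{thm.mse} applies unchanged.
\end{proof}

\end{document}
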